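\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Obf}{\mathrm{Obf}}
\newcommand{\En}{\mathcal{E}}

\title{Beating the Hybrid Argument on Expanders:\\ Property (T) Suffices, but Expansion Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place a distribution at each vertex of an $N$-vertex expander. If neighboring distributions are within total variation distance $\eta$, then two random ones are within $O(\eta)$ on average. For computational indistinguishability, the hybrid argument gives only about $\eta\log N$. Marcussen, Putterman, and Vadhan showed that the computational distance between two distributions is captured by the statistical distance between two proxies. We ask whether this correspondence reaches exponentially large families, and so removes the factor $\log N$. The answer depends on the expander.

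For Cayley graphs of finite quotients of a group with Kazhdan's property~(T), such as $\SL_3(\Z/m)$, we prove unconditionally that two random distributions are $O(\sqrt\eta)$-indistinguishable on average. The loss in circuit size is polynomial in $\log N$ and $1/\eta$. As a consequence, there are three explicit permutations of $n$-bit strings such that a distribution that is $\eta$-indistinguishable from its three images is $O(\sqrt\eta)$-pseudorandom.

For the expanders $\SL_2(\Z/3^n)$, the hybrid argument is almost optimal. Assuming subexponentially secure indistinguishability obfuscation and one-way functions, we construct samplable distributions in which neighbors are $(\log N)^{-1+\alpha}$-indistinguishable, for any fixed $\alpha>0$, while almost all pairs are efficiently distinguishable with advantage $1$. This family has no statistical proxies, even approximately. Embedding its computational distances into $\ell_1$ requires distortion $\Omega((\log N)^{1-\alpha})$, nearly the worst possible for any metric.
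\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a distribution $X_v$ is attached to each vertex $v$ of a regular graph, and that neighboring distributions are hard to tell apart. How hard is it to tell apart the distributions at two random vertices? Let the graph have $N$ vertices and spectral gap $\gamma$. We write $u\sim v$ for a random edge and $u,v$ for two independent random vertices. For total variation distance there are two standard bounds.
\begin{enumerate}
\item The \emph{hybrid argument} \cite{GM84,Yao82} applies the triangle inequality along a random walk. For every $\eps>0$,
\begin{equation}\label{eq:hybrid}
\E_{u,v}\TV(X_u,X_v)\le O\!\left(\frac{\log(N/\eps)}{\gamma}\right)\cdot\E_{u\sim v}\TV(X_u,X_v)+\eps .
\end{equation}
\item The \emph{Poincar\'e inequality} uses the fact that $\TV$ is an $\ell_1$ metric \cite{LLR95}:
\begin{equation}\label{eq:poincare}
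\E_{u,v}\TV(X_u,X_v)\le\frac1\gamma\cdot\E_{u\sim v}\TV(X_u,X_v).
\end{equation}
\end{enumerate}
When vertices are $n$-bit strings, the first bound says nothing unless neighbors are $O(1/n)$-close. The second is useful as soon as they are within a small constant.

In cryptography and complexity theory the relevant quantity is the \emph{computational distance} $d_s(X,Y)$, the largest advantage with which a circuit of size $s$ distinguishes $X$ from $Y$. It obeys the triangle inequality, so (\ref{eq:hybrid}) holds for $d_s$. Avoiding the loss in the hybrid argument is a long-standing theme \cite{BSW03,FSUV13}, and it is natural to ask for a computational form of (\ref{eq:poincare}).

There is a reason to expect one. Using multicalibration \cite{HKRR18}, Marcussen, Putterman, and Vadhan \cite{MPV25} showed that any two distributions have indistinguishable \emph{proxies} whose statistical distance captures the computational distance of the original pair. They proposed this as a general method for deriving computational statements from information-theoretic ones. Dwork and Tankala \cite{DT25} sharpened their theorem, and the simulation lemma of Hu and Vadhan \cite{HV25} yields simultaneous proxies for polynomially many distributions. If simultaneous proxies existed for all $N$ distributions, then (\ref{eq:poincare}) would transfer at once. The known constructions, however, cost $\poly(N)$ in circuit size.

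We show that simultaneous proxies need not exist, and that (\ref{eq:poincare}) can fail almost as badly as (\ref{eq:hybrid}) allows. We also show that a form of (\ref{eq:poincare}) does transfer whenever the spectral gap has a local proof.

\subsection{Main Results}

For a simple $d$-regular graph with adjacency matrix $A$, let $L=I-A/d$ be its Laplacian. A connected graph has spectral gap at least $\gamma$ exactly when $L^2-\gamma L$ is positive semidefinite. We ask that this be witnessed locally.

\begin{definition}\label{def:certified}
A connected $d$-regular graph is a \emph{$(d,r,\gamma)$-certified expander}, for $r\ge1$ and $\gamma>0$, if
\[
L^2-\gamma L=\sum_v Q_v ,
\]
where each $Q_v$ is a positive semidefinite matrix supported on pairs of vertices within distance $r$ of $v$.
\end{definition}

By a theorem of Ozawa \cite{Oza16}, the Cayley graphs of the finite quotients of a group with property~(T) are certified expanders with fixed parameters. The standard example is $\SL_3(\Z/m)$. The graphs of regular two-dimensional complexes whose links have spectral gap above $1/2$ are also certified expanders \cite{Zuk03}.

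\begin{theorem}\label{thm:positive}
For all $d,r,\gamma$ there is a constant $C$ such that the following holds. Let $(X_v)$ be arbitrary distributions on strings of a common length, indexed by a $(d,r,\gamma)$-certified expander with $N$ vertices. For every $s\ge1$ and $\eps\in(0,1/2]$,
\[
\E_{u,v}d_s(X_u,X_v)\le C\sqrt{\E_{u\sim v}d_{s'}(X_u,X_v)}+\eps,
\qquad\text{where } s'=s\cdot\left(\frac{\log N}{\eps}\right)^{C}.
\]
\end{theorem}

The loss in size is polynomial even when $N$ is exponential. One application is a test for pseudorandomness. Yao's next-bit test turns advantage $\delta$ into advantage $\delta/n$. The loss in the following test does not depend on the length of the string.

\begin{corollary}\label{cor:test}
For $k\ge2$, identify $\zo^{3k}$ with $(\Z/2^k)^3$, and consider the three permutations that send $(x,y,z)$ to
\[
(x+1,\,y,\,z),\qquad (x+y,\,y,\,z),\qquad (y,\,z,\,x).
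\]
Suppose a circuit of size $s$ distinguishes a distribution $Z$ from uniform with advantage $\delta$. Then for one of these permutations $\sigma$, a circuit of size $s\cdot\poly(k/\delta)$ distinguishes $Z$ from $\sigma(Z)$ with advantage $\Omega(\delta^2)$.
\end{corollary}

Our second theorem shows that expansion alone gives almost nothing beyond the hybrid argument. Let $G_n$ be the Cayley graph of $\SL_2(\Z/3^n)$ with generators
\[
\mathsf A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
and their inverses. These graphs are $4$-regular expanders with $N=2^{\Theta(n)}$ vertices.

\begin{theorem}\label{thm:negative}
Assume subexponentially secure indistinguishability obfuscation and one-way functions. For every $\alpha\in(0,1)$ there is a polynomial-time algorithm that, given a vertex $v$ of $G_n$, samples a distribution $X_v$ with the following properties.
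\begin{enumerate}
\item For every polynomial $s$, all large $n$, and every edge $\{u,v\}$, we have $d_{s(n)}(X_u,X_v)\le n^{-1+\alpha}$.
\item A polynomial-time test, given $u$, distinguishes $X_u$ from $X_v$ with advantage $1$ whenever $u$ and $v$ are at graph distance more than $n/2$. This covers all but a $2^{-\Omega(n)}$ fraction of pairs.
\end{enumerate}
\end{theorem}

Some assumption is needed here. If $\mathrm{P}=\mathrm{PSPACE}$, then computational and statistical distance agree on samplable distributions.

\begin{corollary}\label{cor:noproxy}
Let $(X_v)$ be as in Theorem~\ref{thm:negative}, and let $s$ be any sufficiently large polynomial.
\begin{enumerate}
\item If distributions $\widetilde X_v$ satisfy $d_s(X_v,\widetilde X_v)\le1/3$ for all $v$, then $\E_{u\sim v}\TV(\widetilde X_u,\widetilde X_v)=\Omega(1)$.
\item Every embedding of the distances $d_s(X_u,X_v)$ into $\ell_1$ has distortion $\Omega((\log N)^{1-\alpha})$.
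\end{enumerate}
\end{corollary}

Every $N$-point metric embeds into $\ell_1$ with distortion $O(\log N)$ \cite{Bou85}, so the exponent in Item~2 cannot exceed $1$.

The closest earlier negative result is due to Ghazi, Ilango, Kamath, Kumar, and Manurangsi \cite{GIKKM23}. They separated computational from statistical differential privacy, and thereby refuted a dense model theorem for many distributions. Their proof assumes keyless collision-resistant hashing, a form of differing-inputs obfuscation, and witness-indistinguishable proofs. It rules out statistically private mechanisms with additive error $n^{-27}$. Corollary~\ref{cor:noproxy} concerns the distances themselves and tolerates constant error. Its second item also rules out proxies that bear no resemblance to the original distributions.

\subsection{Technical Overview}

\subsubsection{Smoothing in Hellinger Distance}

Taking square roots of probabilities turns distributions into vectors in a Euclidean space. Call the average squared distance across an edge the \emph{energy} of a family. On an expander, moving the vectors of a suitable independent set to the barycenters of their neighbors lowers the energy by a constant factor. After about $\log\log N$ such rounds the energy is so small that the hybrid argument costs nothing. The total movement is a geometric series. Energy-decreasing arguments of this kind are familiar from fixed-point theorems for groups \cite{Gro03,IN05}.

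We carry this out with computational distances. Following \cite{MPV25}, we measure Hellinger distance after applying an efficient partition of the domain. One partition can serve all the distributions in a small ball, so each ball has a Euclidean model. There is no global model, and Definition~\ref{def:certified} is what allows us to do without one.

The remaining difficulty is circuit size. Multicalibration with error $\eps$ multiplies the size by $\poly(1/\eps)$, and paying this in every round would be superpolynomial. We give an energy-increment argument whose error is \emph{relative} to the current energy, so each round multiplies the size by a constant. To make the models of different balls agree, we choose a size at which distances have stabilized, in the spirit of \cite{DT25}.

\subsubsection{Hiding the Root of a Finite Set}

In Theorem~\ref{thm:negative}, a sample of $X_\theta$ is an obfuscated circuit that accepts a small set of vertices around $\theta$. Obfuscated sets of small diameter also appear in \cite{GIKKM23}, where keyless hashing prevents the adversary from exploring the set adaptively. We allow exploration, and design the set so that exploring it does not help.

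Near $\theta$ the graph $G_n$ is a tree. Mark each edge with a small probability, and consider the component of $\theta$ formed by the unmarked edges. This component is usually the same for a neighbor of $\theta$, but it is unbounded. Truncating it reveals the root to anyone who can follow it far enough. We therefore use many independent levels of marks. The marks of level $j$ affect membership only on paths that avoid the marks of level $j-1$ for a long time, and the truncation is visible only on paths that avoid the top level. This resembles the recursive decoy trees that Hastings \cite{Has21} and Gily\'en and Vazirani \cite{GV20} used for query lower bounds.

A query lower bound does not by itself give security under indistinguishability obfuscation. The low levels really can be learned in polynomial time, so they cannot simply be erased one by one. Instead, we first alter the circuit on paths whose marks follow one random pattern out of exponentially many. Along that pattern, the marks in a window of level $1$ now matter only through the rare event that a path crosses the whole window unmarked. We remove that event. This has the same effect on a window of level $2$, and the process continues until the truncation is gone.

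\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects definitions and cited results. Section~\ref{sec:positive} proves Theorem~\ref{thm:positive} and Corollary~\ref{cor:test}. Section~\ref{sec:negative} proves Theorem~\ref{thm:negative} and Corollary~\ref{cor:noproxy}. These two sections can be read independently.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distinguishability}

A \emph{measure} is a nonnegative function on a finite set of strings with total mass at most $1$. A \emph{statistic} is a function $p$ on this set, and its \emph{cells} are the sets $p^{-1}(y)$. Let $\sqrt{p(\mu)}$ be the vector with entries $\sqrt{\mu(p^{-1}(y))}$, and put
\[
h_p(\mu,\nu)=\bigl\|\sqrt{p(\mu)}-\sqrt{p(\nu)}\bigr\|_2 .
\]
By Cauchy--Schwarz, refining $p$ can only increase $h_p$.

\begin{definition}
Let $M\ge2$ be a power of two. We write $H_s(\mu,\nu)$ for the maximum of $h_p(\mu,\nu)$ over statistics $p$ with range $[M]$ that are computed by circuits of size $s$. The parameter $M$ will be clear from context.
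\end{definition}

This is a pseudometric bounded by $\sqrt2$. It plays the role of the pseudo-Hellinger distance of \cite{MPV25}. For distributions $X,Y$, the usual comparison between Hellinger and total variation distance, applied to $p(X)$ and $p(Y)$, gives
\begin{equation}\label{eq:compare}
d_s(X,Y)\le H_s(X,Y),\qquad H_s(X,Y)^2\le 2\,d_{s+\poly(M)}(X,Y).
\end{equation}

\begin{claim}\label{clm:quantize}
If $p$ is a tuple of at most $k$ circuits of size $s$ with range $[M]$, then $h_p(\mu,\nu)^2\le H_{s'}(\mu,\nu)^2+7/M$ for $s'=ks+M^{O(k)}$.
\end{claim}

\begin{proof}
Write the masses of cell $y$ under $\mu$ and $\nu$ as $w_y\cos^2\phi_y$ and $w_y\sin^2\phi_y$, with $\phi_y\in[0,\pi/2]$. Then $h_p^2=\sum_y w_y(1-\sin2\phi_y)$. Split $[0,\pi/2]$ into $M$ equal intervals, and use a lookup table to merge the cells whose angles lie in the same interval. The angle of a merged cell lies in that interval too. Since $\sum_y w_y\le2$, the sum changes by at most $2\pi/M$.
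\end{proof}

\subsection{Expanders}

\begin{theorem}[Ozawa \cite{Oza16}]\label{thm:ozawa}
Let $\Gamma$ be a group with property~(T) and a finite symmetric generating set $S$, and let $\Delta=1-\frac1{|S|}\sum_{\sigma\in S}\sigma\in\mathbb R[\Gamma]$. Then $\Delta^2-\gamma\Delta=\sum_i\xi_i^*\xi_i$ for some $\gamma>0$ and finitely many $\xi_i\in\mathbb R[\Gamma]$.
\end{theorem}

Consider a finite quotient of $\Gamma$ whose Cayley graph is simple, and let $\Gamma$ act on it by right multiplication. Then $\Delta$ becomes $L$. Each $\xi_i$ becomes a matrix whose $v$th row $\xi_{i,v}$ is supported within a fixed distance $r$ of $v$. Taking $Q_v=\sum_i\xi_{i,v}^{\mathsf T}\xi_{i,v}$ shows that the graph is an $(|S|,r,\gamma)$-certified expander. Both $\SL_3(\Z)$ and $\Z^3\rtimes\SL_3(\Z)$ have property~(T) \cite{BHV08}.

The graphs $G_n$ have spectral gap bounded away from zero, by Selberg's theorem; see \cite{Lub94}. We also need the standard fact that short paths in $G_n$ are unique and easy to find.

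\begin{claim}\label{clm:path}
For each vertex $\theta$ of $G_n$, the vertices $\theta w$ are distinct as $w$ ranges over the reduced words in $\mathsf A^{\pm1},\mathsf B^{\pm1}$ of length at most $n-1$. Given $\theta$ and $v$, one can find such a word with $v=\theta w$, or report that there is none, in polynomial time.
\end{claim}

\begin{proof}
The integer matrix of $w$ has entries of absolute value at most $3^{n-1}$, so it is determined by $\theta^{-1}v$ modulo $3^n$. As M\"obius maps, $\mathsf A$ adds $2$ to $z$ and $\mathsf B$ adds $2$ to $1/z$. Let $z=w(\sqrt{-1})$. By induction on the length, if $w$ begins with $\mathsf A$, $\mathsf A^{-1}$, $\mathsf B$, or $\mathsf B^{-1}$, then $\operatorname{Re}z>1$, $\operatorname{Re}z<-1$, $\operatorname{Re}(1/z)>1$, or $\operatorname{Re}(1/z)<-1$, respectively. These regions are disjoint and do not contain $\sqrt{-1}$. So the letters of $w$ can be read off one at a time.
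\end{proof}

We write $\mathcal T_\theta$ for the tree formed by these paths, rooted at $\theta$. The $i$th edge of a path from the root has \emph{depth} $i$.

\subsection{Obfuscation}

An \emph{indistinguishability obfuscator} is a randomized polynomial-time algorithm that maps a circuit to a circuit computing the same function. Obfuscations of two circuits with the same size and the same function must be indistinguishable. See \cite{JLS21} for a construction.

A \emph{puncturable pseudorandom function} $F_k$ has, for each input $x$, a punctured key that evaluates $F_k$ everywhere except at $x$. Given this key, $F_k(x)$ is indistinguishable from uniform. One-way functions yield such functions, as well as pseudorandom generators \cite{HILL99,GGM86,SW14}.

Under our subexponential assumptions, polynomial-size circuits have advantage at most $2^{-\lambda^c}$ against both primitives. Here $\lambda$ is the security parameter and $c>0$ is a constant. We take $\lambda=\poly(n)$ so that this advantage is at most $2^{-n^2}$.

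\section{Proof of Theorem~\ref{thm:positive}}\label{sec:positive}

Fix a $(d,r,\gamma)$-certified expander with $N$ vertices. Constants in this section depend only on $d,r,\gamma$. The \emph{energy} of a family of measures $\mu=(\mu_v)$ is
\[
\En_s(\mu)=\E_{u\sim v}H_s(\mu_u,\mu_v)^2 .
\]
We prove a Poincar\'e inequality for $H_s$.

\begin{theorem}[Hellinger version of Theorem~\ref{thm:positive}]\label{thm:hellinger}
There is a constant $C$ such that, for all distributions $X=(X_v)$, all $s\ge1$ and $\eps\in(0,1/2]$, and every power of two $M\ge C((\log N)/\eps)^4$,
\[
\Bigl(\E_{u,v}H_s(X_u,X_v)^2\Bigr)^{1/2}\le C\,\En_{sM^C}(X)^{1/2}+\eps .
\]
\end{theorem}

Theorem~\ref{thm:positive} follows by taking the smallest allowed $M$ and applying (\ref{eq:compare}) on both sides.

\subsection{Barycenters}

Let $\mu_1,\dots,\mu_d$ be measures and let $p$ be a statistic. Put $a_u=\sqrt{p(\mu_u)}$ and $\bar a=\E_u a_u$, where $u$ is uniform in $[d]$. Define
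\[
V(p)=\E_u\|a_u-\bar a\|^2=\E_u\|a_u\|^2-\|\bar a\|^2 .
\]
The next lemma builds a barycenter from $p$. If a finer statistic shows that this barycenter is poor, then that statistic has noticeably larger variance.

\begin{lemma}\label{lem:barycenter}
There is a measure $\beta_p$ such that every refinement $p'$ of $p$ satisfies $V(p')\ge V(p)$ and
\[
\E_u h_{p'}(\mu_u,\beta_p)^2\le V(p)+(2d+1)\bigl(V(p')-V(p)\bigr).
\]
\end{lemma}

\begin{proof}
Consider a cell of $p$. Let $m_u$ be its mass under $\mu_u$, let $u^*$ maximize $m_u$, and let $c=\E_u\sqrt{m_u}$. The measure $\beta_p$ gives the cell mass $c^2$, spread in proportion to $\mu_{u^*}$. Its total mass is $\|\bar a\|^2\le1$.

Let $a'_u$ and $\bar a'$ be the vectors defined by $p'$, and let $b'=\sqrt{p'(\beta_p)}$. On the coordinates belonging to our cell, $a'_u=\sqrt{m_u}\,\omega_u$ for a unit vector $\omega_u$, and $b'=c\,\omega_{u^*}$. The contribution of the cell to $V(p')-V(p)=\|\bar a\|^2-\|\bar a'\|^2$ is
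\begin{align*}
c^2-\Bigl\|\E_u\sqrt{m_u}\,\omega_u\Bigr\|^2
&=\frac12\E_{u,w}\sqrt{m_um_w}\,\|\omega_u-\omega_w\|^2\\
&\ge\frac1{2d}\E_u m_u\|\omega_u-\omega_{u^*}\|^2
\ge\frac1{2d}\Bigl\|\E_u\sqrt{m_u}\,\omega_u-c\,\omega_{u^*}\Bigr\|^2 .
\end{align*}
The first inequality keeps only the terms with $w=u^*$, and the second is convexity. Summing over cells gives $\|\bar a'-b'\|^2\le2d\,(V(p')-V(p))$. The lemma follows because $\E_u\|a'_u-b'\|^2=V(p')+\|\bar a'-b'\|^2$.
\end{proof}

\subsection{One Round of Smoothing}

\begin{lemma}\label{lem:round}
There are constants $C_0$ and $\rho<1$ such that the following holds. Let $\mu$ be a family of measures, let $s'=C_0s+M^{C_0}$, and let $E=\En_{s'}(\mu)+7/M$. Then some family of measures $\mu'$ satisfies
\[
\En_s(\mu')\le\rho E
\qquad\text{and}\qquad
\E_vH_s(\mu_v,\mu'_v)^2\le C_0E .
\]
\end{lemma}

\begin{proof}
Let $B_v$ be the ball of radius $r$ around $v$, and let $b=(d+1)^r\ge|B_v|$. Let $J$ be a large constant, chosen at the end. The constants hidden in $O(\cdot)$ do not depend on $J$.

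\medskip\noindent\emph{Step 1: choosing a stable level.}
For $0\le j\le J$, a \emph{level-$j$ statistic} is a tuple of at most $(b^2+Jd)^j$ circuits of size $s$ with range $[M]$. Let $K_j(\nu,\nu')$ be the maximum of $h_p(\nu,\nu')^2$ over level-$j$ statistics, and abbreviate $K_j(\mu_u,\mu_w)$ to $K_j(u,w)$. Each $\sqrt{K_j}$ is a pseudometric. By Claim~\ref{clm:quantize}, if $C_0$ is large in terms of $J$, then
\[
H_s^2=K_0\le K_1\le\dots\le K_J\le H_{s'}^2+7/M .
\]
In particular $e_j:=\E_{u\sim w}K_j(u,w)\le E$.

Put $\Phi_j=\E_v\sum_{u,w\in B_v}K_j(u,w)$. Two vertices of $B_v$ are joined inside $B_v$ by a path of length at most $2r$, and each edge lies in at most $b$ balls. Hence $\Phi_J=O(E)$, and we can fix $j<J$ with
\begin{equation}\label{eq:stable}
\Phi_{j+1}-\Phi_j=O(E/J).
\end{equation}

\medskip\noindent\emph{Step 2: a Euclidean model and a barycenter for each ball.}
Fix $v$. We apply Lemma~\ref{lem:barycenter} to the measures at the $d$ neighbors of $v$, and write $\E_{u:u\sim v}$ for the average over these neighbors.

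Let $p_0$ be the concatenation of level-$j$ statistics attaining $K_j(u,w)$ for all $u,w\in B_v$. Given $p_i$, form $p_{i+1}$ by appending, for each neighbor $u$, a level-$j$ statistic attaining $K_j(\mu_u,\beta_{p_i})$. All of $p_0,\dots,p_J$ are level-$(j+1)$ statistics. The mean minimizes average squared distance, so $V(p_J)\le\E_{u:u\sim v}K_{j+1}(u,v)$. Therefore some $i<J$ has
\[
V(p_{i+1})-V(p_i)\le\frac1J\E_{u:u\sim v}K_{j+1}(u,v).
\]
For this $i$, let $\beta_v=\beta_{p_i}$ and $a_u=\sqrt{p_i(\mu_u)}$ for $u\in B_v$. Put
\[
D_v(u,w)=\|a_u-a_w\|^2,\qquad \delta_v=\Bigl\|a_v-\E_{u:u\sim v}a_u\Bigr\|^2 .
\]
Since $p_i$ refines $p_0$ and has level $j+1$,
\begin{equation}\label{eq:sandwich}
K_j(u,w)\le D_v(u,w)\le K_{j+1}(u,w)\qquad\text{for all }u,w\in B_v .
\end{equation}
Also $V(p_i)=\E_{u:u\sim v}D_v(u,v)-\delta_v$, and $K_j(\mu_u,\beta_v)\le h_{p_{i+1}}(\mu_u,\beta_v)^2$ for each neighbor $u$. Apply Lemma~\ref{lem:barycenter} with $p=p_i$ and $p'=p_{i+1}$, and average over $v$. By (\ref{eq:stable}) and (\ref{eq:sandwich}),
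\begin{equation}\label{eq:newdist}
\E_v\E_{u:u\sim v}K_j(\mu_u,\beta_v)\le e_j-\E_v\delta_v+O(E/J).
\end{equation}

\medskip\noindent\emph{Step 3: using the certificate.}
The matrices $Q_v$ are positive semidefinite and sum to $L^2-\gamma L$. This sum annihilates the all-ones vector and has diagonal entries at most $4$. So each $Q_v$ has zero row sums and entries of absolute value at most $4$. Let $\ell_v$ be the $v$th column of $L$, and put $P_v=\ell_v\ell_v^{\mathsf T}-Q_v$. Then $P_v$ is supported on $B_v\times B_v$, has zero row sums and bounded entries, and $\sum_vP_v=\gamma L$.

Write $[P,K]=-\frac12\sum_{u,w}P(u,w)K(u,w)$. In the Euclidean model of $B_v$,
\[
[P_v,D_v]=\sum_{u,w}P_v(u,w)\langle a_u,a_w\rangle
=\delta_v-\sum_{u,w}Q_v(u,w)\langle a_u,a_w\rangle\le\delta_v .
\]
By (\ref{eq:stable}) and (\ref{eq:sandwich}), replacing $D_v$ with $K_j$ changes the average of the left side by $O(E/J)$. Since $K_j$ does not depend on $v$,
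\begin{equation}\label{eq:laplacian}
\E_v\delta_v\ge\frac1N[\gamma L,K_j]-O(E/J)=\frac\gamma2e_j-O(E/J).
\end{equation}

\medskip\noindent\emph{Step 4: the update.}
Define the \emph{gain} of $v$ as $\E_{u:u\sim v}\bigl(K_j(u,v)-K_j(\mu_u,\beta_v)\bigr)$. By (\ref{eq:newdist}) and (\ref{eq:laplacian}), the average gain is at least $\gamma e_j/2-O(E/J)$. Properly color the graph with $d+1$ colors, and take the color class with the largest total gain. Let $\mu'_v=\beta_v$ on this class and $\mu'_v=\mu_v$ elsewhere. Each edge has at most one changed endpoint, so
\[
\En_s(\mu')\le\E_{u\sim v}K_j(\mu'_u,\mu'_v)\le\Bigl(1-\frac\gamma{d+1}\Bigr)e_j+O(E/J).
\]
For large $J$ this is at most $\rho E$, with $\rho=1-\gamma/(2d+2)$. Finally,
\[
H_s(\mu_v,\beta_v)^2\le2\E_{u:u\sim v}\bigl(K_j(u,v)+K_j(\mu_u,\beta_v)\bigr),
\]
and the right side has average $O(E)$ by (\ref{eq:newdist}).
\end{proof}

\subsection{Iterating: Proof of Theorem~\ref{thm:hellinger}}

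The spectral gap is at least $\gamma$. So for some $\ell=\Theta(\log(N/\eps))$, the endpoints of an $\ell$-step lazy random walk from a uniform vertex are within total variation distance $\eps^2/32$ of two independent uniform vertices. By the triangle inequality and Cauchy--Schwarz, every family $\mu$ satisfies
\begin{equation}\label{eq:walk}
\E_{u,v}H_s(\mu_u,\mu_v)^2\le\ell^2\En_s(\mu)+\eps^2/16 .
\end{equation}

Choose $T=O(\log(\ell/\eps))$ with $2\rho^T\ell^2\le\eps^2/16$. Set $s_T=s$ and $s_t=C_0s_{t+1}+M^{C_0}$. Since $T=O(\log M)$, we have $s_0\le sM^C$ for a large constant $C$. Starting from $\mu^0=X$, apply Lemma~\ref{lem:round} $T$ times to obtain families $\mu^1,\dots,\mu^T$ with
\[
\En_{s_t}(\mu^t)\le\rho^t\En_{s_0}(X)+O(1/M).
\]
Summing the movements in the $T$ rounds gives
\[
\Bigl(\E_vH_s(X_v,\mu^T_v)^2\Bigr)^{1/2}=O\bigl(\En_{s_0}(X)^{1/2}+T/\sqrt M\bigr).
\]
By (\ref{eq:walk}) and $\En_{s_0}(X)\le2$,
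\[
\E_{u,v}H_s(\mu^T_u,\mu^T_v)^2\le\eps^2/8+O(\ell^2/M).
\]
Both $T$ and $\ell$ are $O((\log N)/\eps)$. The lower bound on $M$ therefore makes $T/\sqrt M$ and $\ell/\sqrt M$ arbitrarily small multiples of $\eps$ when $C$ is large. The triangle inequality along $X_u,\mu^T_u,\mu^T_v,X_v$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

Over $\Z$, the three maps generate $\Z^3\rtimes\SL_3(\Z)$. Indeed, conjugating the shear by the rotation and taking commutators gives every elementary matrix. Let $\Gamma_k$ be the image of this group modulo $2^k$. It has at most $2^{12k}$ elements, each computed by a circuit of size $\poly(k)$. Its Cayley graph is simple, so by Theorem~\ref{thm:ozawa} it is a certified expander with parameters independent of $k$.

Put $X_g=g(Z)$ for $g\in\Gamma_k$, and let $D$ be the given distinguisher. The action is transitive, so $h(Z)$ is uniform when $h$ is uniform in $\Gamma_k$. The test $D\circ g^{-1}$ then shows that $\E_hd_{s+\poly(k)}(X_g,X_h)\ge\delta$ for every $g$. Apply Theorem~\ref{thm:positive} with $\eps=\delta/2$. We obtain an edge $\{g,g\sigma\}$, with $\sigma$ one of the three maps, and a circuit of size $s\cdot\poly(k/\delta)$ that distinguishes $g(Z)$ from $g(\sigma(Z))$ with advantage at least $(\delta/2C)^2$. Compose this circuit with $g$. \qed

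\section{Proof of Theorem~\ref{thm:negative}}\label{sec:negative}

Fix $\alpha$ and let $n$ be large. Let $\kappa=\lceil n^{\alpha/4}\rceil$, let $q$ be the largest power of two with $12\kappa^2q\le n$, and put $g=\kappa q$ and $R=3g$. Then
\begin{equation}\label{eq:params}
(\kappa+1)R\le n/2,\qquad 2\kappa/q\le48\kappa^3/n=o(n^{-1+\alpha}).
\end{equation}
All distinguishers in this section are circuits of polynomial size. We write $\approx$ when their advantage is negligible.

\subsection{The Construction}

A \emph{table} assigns an entry of $n^2$ bits to each undirected edge of $G_n$. An entry contains $\kappa$ \emph{mark fields} of $\log_2q$ bits each. The edge is \emph{$j$-marked} if its $j$th mark field is zero. The entry also contains two \emph{spare fields} of $5n$ bits each, which are used only in the analysis.

A \emph{program} $\Pi$ is a polynomial-size circuit with oracle access to a table. To sample $\Obf(\Pi)$, choose a key $k$, use $F_k$ as the table, pad the resulting circuit, and obfuscate it. We pad to one fixed polynomial size that accommodates every circuit in this section.

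\begin{definition}\label{def:program}
The program $S_\theta$ rejects every input $v\notin\mathcal T_\theta$. For $v\in\mathcal T_\theta$, it finds the path from $\theta$ to $v$ using Claim~\ref{clm:path}. Let $a_0$ be the length of this path. For $j\in[\kappa]$, let $a_j$ be the number of edges before the first $j$-marked edge, with $a_j=a_0$ if there is none. The program accepts exactly when all of the following hold:
\[
\text{\emph{check $j$}, for each $j\in[\kappa]$:}\quad a_{j-1}\le a_j+R;
\qquad\qquad
\text{\emph{root check}:}\quad a_\kappa\le R .
\]
We define $X_\theta=\Obf(S_\theta)$.
\end{definition}

The program accepts $\theta$, and every accepted vertex has $a_0\le(\kappa+1)R\le n/2$. So evaluating the sampled circuit at $u$ distinguishes $X_u$ from $X_v$ perfectly when $u$ and $v$ are more than $n/2$ apart. A ball of radius $n/2$ has $O(3^{n/2})$ vertices, while $N=\Theta(3^{3n})$. This proves Item~2 of Theorem~\ref{thm:negative}. It remains to prove Item~1.

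\subsection{Two Ways to Change a Program}

Call two programs \emph{equivalent} if they compute the same function for every table. If $z$ assigns entries to some edges, let $\Pi[z]$ be $\Pi$ with those entries hardwired. The first lemma is the puncturing argument of \cite{SW14,CLTV15}.

\begin{lemma}\label{lem:couple}
Fix a set of at most $n$ edges. Suppose two uniform assignments $z,z'$ to these edges can be coupled so that $\Pi[z]$ and $\Pi'[z']$ are equivalent except with probability $\zeta$. Then $\Obf(\Pi)$ and $\Obf(\Pi')$ are $(\zeta+8^{-n})$-indistinguishable.
\end{lemma}

\begin{proof}
Take an edge $e$ in the set. Puncture the key at $e$ and hardwire $F_k(e)$. Replace that value with a uniform string, and then restore the full key, keeping the hardwired value. The first and third changes preserve the function of the circuit, and the second is covered by the security of $F$. Each costs at most $2^{-n^2}$. Doing this for every edge in the set takes $\Obf(\Pi)$ to $\Obf(\Pi[z])$. The same holds for $\Pi'$. When $\Pi[z]$ and $\Pi'[z']$ are equivalent, one more use of the obfuscator's security connects them. The total cost is at most $\zeta+(6n+1)2^{-n^2}$.
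\end{proof}

The second lemma says that a test for one random point can be removed. Versions based on injective one-way functions appear in \cite{BCP14,BPR15}. We use isolation \cite{VV86} to work with any pseudorandom generator.

\begin{lemma}\label{lem:point}
Let $\Pi^P$ be a program that also calls a predicate $P:\zo^\kappa\to\zo$. Let $\mathbf 1_y$ be the indicator of a uniform point $y$, and let $\mathbf 0$ be the zero predicate. Then $\Obf(\Pi^{\mathbf 1_y})\approx\Obf(\Pi^{\mathbf 0})$.
\end{lemma}

\begin{proof}
Suppose $D$ has advantage $\delta\ge1/\poly(n)$ for infinitely many $n$. Let $f:\zo^\kappa\to\zo^{2\kappa}$ be a pseudorandom generator. Given $w\in\zo^{2\kappa}$ and $\ell\le2\kappa$, choose a uniform $x_0\in\zo^\kappa$ and a pairwise independent hash function $h:\zo^\kappa\to\zo^\ell$. Let $P(x)=1$ exactly when $f(x\oplus x_0)=w$ and $h(x\oplus x_0)=0$. Let $\Delta_\ell(w)$ be the advantage of $D$ between $\Obf(\Pi^P)$ and $\Obf(\Pi^{\mathbf 0})$.

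If $w$ is outside the image of $f$, then $P$ is identically zero, and every $\Delta_\ell(w)$ is negligible. Otherwise, some $\ell\le2\kappa$ has $\tau:=|f^{-1}(w)|/2^\ell\in(\delta/8,\delta/4]$. For this $\ell$, the predicate $P$ accepts exactly one point with probability at least $\tau-\tau^2$, and in that case the point is uniform. It accepts two or more points with probability at most $\tau^2/2$. By the security of the obfuscator,
\[
\Delta_\ell(w)\ge(\tau-\tau^2)\delta-\tau^2/2-2^{-n^2}\ge\delta^2/16 .
\]
Estimating all the $\Delta_\ell(w)$ by sampling thus decides whether $w$ is in the image of $f$. Since $n=\poly(\kappa)$, this contradicts the security of $f$.
\end{proof}

\subsection{The Intermediate Programs}

Fix an edge $e^*=\{\theta,\theta'\}$. From now on, depths and the numbers $a_j$ are measured from $\theta$. Every new program treats $e^*$ as having no marks, and rejects inputs outside $\mathcal T_\theta$.

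Let $\sigma(v)=-1$ if the path to $v$ begins with $e^*$, and let $\sigma(v)=1$ otherwise. For $c\in\zo$, let $S^c$ be the program that performs checks $1,\dots,\kappa$ and the modified root check
\[
a_\kappa+c\,\sigma(v)\le R .
\]

\begin{claim}\label{clm:roots}
The distributions $X_\theta$ and $\Obf(S^0)$ are $(\kappa/q+8^{-n})$-indistinguishable, and so are $X_{\theta'}$ and $\Obf(S^1)$.
\end{claim}

\begin{proof}
A uniform entry leaves $e^*$ without marks except with probability at most $\kappa/q$. With such an entry hardwired, $S_\theta$ is equivalent to $S^0$. Moving the root to $\theta'$ then adds $\sigma(v)$ to each of $a_0,\dots,a_\kappa$. This leaves checks $1,\dots,\kappa$ unchanged and turns the root check into that of $S^1$. Every vertex accepted by $S_{\theta'}$ or $S^1$ is within $n/2$ of $\theta'$, so it lies in both trees. Hence $S_{\theta'}$ is equivalent to $S^1$. Apply Lemma~\ref{lem:couple} to $\{e^*\}$ with $z=z'$.
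\end{proof}

We will show that $\Obf(S^0)\approx\Obf(S^1)$. For a \emph{pattern} $b\in\zo^\kappa$, define
\[
t_{\kappa+1}=1,\qquad t_j=t_{j+1}+(1+b_j)g,\qquad I_j=[t_j-g,\;t_j)
\qquad(j=\kappa,\dots,1).
\]
For $1\le j\le\kappa+1$, let $E_j$ be the set of $v\in\mathcal T_\theta$ such that $a_i\in I_i$ for all $i$ with $j\le i\le\kappa$. In particular $E_{\kappa+1}=\mathcal T_\theta$. Define predicates $\Psi_j(a_0,\dots,a_{j-1})$ by $\Psi_1=0$ and
\[
\Psi_{j+1}(a_0,\dots,a_j)=
\begin{cases}
\text{the conjunction of checks }1,\dots,j&\text{if }a_j<t_j-g,\\
\Psi_j(a_0,\dots,a_{j-1})&\text{otherwise.}
\end{cases}
\]
The program $T^c_j$ outputs $\Psi_j$ on inputs in $E_j$, and agrees with $S^c$ elsewhere. The last program $T^c_{\kappa+1}$ does not depend on $c$.

\begin{claim}\label{clm:first}
For uniform $b$, we have $\Obf(S^c)\approx\Obf(T^c_1)$.
\end{claim}

\begin{proof}
Given $t_{j+1}$, the two possible intervals $I_j$ are disjoint. So each $v$ lies in $E_1$ for at most one pattern, and this pattern can be computed from $a_\kappa,\dots,a_1$ in that order. The program $T_1^c$ rejects if the pattern of $v$ equals $b$, and otherwise runs $S^c$. It uses $b$ only through $\mathbf 1_b$, so Lemma~\ref{lem:point} applies.
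\end{proof}

\begin{claim}\label{clm:cases}
Let $j\in[\kappa]$. The programs $T^c_j$ and $T^c_{j+1}$ agree outside $E_{j+1}$. On $E_{j+1}$ their outputs are as follows.
\[
\begin{array}{c|ccc}
 & a_j<t_j-g & a_j\in I_j & a_j\ge t_j\\ \hline
T^c_j & \text{checks }1,\dots,j & \Psi_j & S^c\\
T^c_{j+1} & \text{checks }1,\dots,j & \Psi_j & \Psi_j
\end{array}
\]
\end{claim}

\begin{proof}
Only the upper left entry is not immediate from the definitions. There $T_j^c$ agrees with $S^c$, and $a_i<t_i$ for all $i\ge j$. For $j\le i<\kappa$ we also have $a_{i+1}\ge t_{i+1}-g$. Hence $a_i-a_{i+1}<t_i-t_{i+1}+g\le R$, and check $i+1$ passes. The root check passes for both values of $c$, because $a_\kappa+1\le t_\kappa\le2g+1\le R$.
\end{proof}

\subsection{Closing One Window}

\begin{lemma}\label{lem:window}
For every $b$, $c$, and $j\in[\kappa]$, we have $\Obf(T^c_j)\approx\Obf(T^c_{j+1})$.
\end{lemma}

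\begin{proof}
Call the edges at depths $t_j-g+1,\dots,t_j$ the \emph{window}. It does not contain $e^*$, since $t_j-g\ge1$.

\medskip\noindent\emph{Step 1: isolating the survivors.}
We have $t_i\le t_j-g$ for every $i>j$. So a vertex of depth at least $t_j-g$ lies in $E_{j+1}$ exactly when its ancestor at depth $t_j-g$ does. Let $W$ be the set of window edges whose ancestor at that depth lies in $E_{j+1}$. Whether an edge belongs to $W$ depends only on the entries along its path above the window. A \emph{survivor} is a downward path of $g$ edges of $W$, none of which is $j$-marked.

We can compute $T_j^c$ while using the $j$-marks on $W$ only to test for survivors. On input $v\in\mathcal T_\theta$, proceed as follows.
\begin{enumerate}
\item If the path to $v$ has no edge in $W$, evaluate $T_j^c$ directly.
\item Otherwise $v\in E_{j+1}$. If the path has a $j$-mark above the window, output the conjunction of checks $1,\dots,j$.
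\item Otherwise, if the path contains a survivor, compute $a_j$ from the edges below the window and output $S^c(v)$.
\item Otherwise $a_j\in I_j$. Output $\Psi_j$, which does not depend on $a_j$.
\end{enumerate}
This procedure is correct by Claim~\ref{clm:cases}. If the survivor test always answers ``no,'' the same procedure computes $T^c_{j+1}$. Indeed, the two programs differ only when $v\in E_{j+1}$ and $a_j\ge t_j$, which is exactly case~3.

\medskip\noindent\emph{Step 2: generating the survivors from one hidden number.}
Under the present rule, an edge of $W$ is \emph{open} if it is not $j$-marked, and a survivor is a path of $g$ open edges. We describe a new rule that is driven by a number $y$. Let
\[
m_0=2^\kappa,\qquad m_i=\lceil(1-1/q)\,m_{i-1}\rceil\quad(1\le i\le g).
\]
Then $m_g\le(1-1/q)^g2^\kappa+q\le q+1$.

An edge $e$ in the $i$th layer of the window uses its spare fields to choose a uniform \emph{shift} $\rho_e\in\{0,\dots,m_{i-1}-1\}$ and to toss a coin that shows heads with probability $(1-1/q)\,m_{i-1}/m_i$. The total sampling error is at most $8^{-n}$. A number $y_0\in\{0,\dots,m_0-1\}$ travels down a path of the window by
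\[
y_i=(y_{i-1}+\rho_e)\bmod m_{i-1},
\]
and it \emph{dies} at $e$ if $y_i\ge m_i$. Under the new rule, $e$ is open if its coin shows heads and the number $y_0=y$ has not died at or above $e$. Given that $y$ reaches $e$ alive, the edge is open with probability $1-1/q$, up to the sampling error. This is the same probability as under the old rule.

Fix $y$. Order the window edges by depth and then lexicographically by their words, and switch them to the new rule one at a time. Each hybrid program needs only $y$ and the position of the last switched edge. Consider the step that switches $e$. The ancestors of $e$ in the window already use the new rule, and its descendants still use the old one. So the spare fields of $e$ affect only whether $e$ itself is open.

Apply Lemma~\ref{lem:couple} to the edges on the path from $\theta$ through $e$. Give the edges above $e$ the same entries in $z$ and $z'$. These entries determine whether $e\in W$ and whether $y$ reaches $e$ alive.
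\begin{itemize}
\item If either condition fails, no survivor passes through $e$ in either hybrid. We take $z=z'$.
\item Otherwise, keep the other mark fields of $e$ equal. Couple its $j$th mark field and its spare fields so that $e$ is open for $z$ under the old rule exactly when it is open for $z'$ under the new rule. This fails with probability at most $8^{-n}$.
\end{itemize}
When the coupling succeeds, the two hardwired programs are equivalent, because these fields of $e$ are used nowhere else. There are $O(3^n)$ steps, each costing at most $2\cdot8^{-n}$. The total cost is negligible.

\medskip\noindent\emph{Step 3: removing the hidden number.}
All window edges now use the new rule. A path of $g$ edges of $W$ is a survivor exactly when all its coins show heads and $y$ does not die on it. Exactly $m_g\le q+1$ starting numbers avoid dying on a given path. They can be listed in polynomial time: start from each $y_g\in\{0,\dots,m_g-1\}$ and subtract the shifts in reverse order. The survivor test can therefore be carried out with at most $q+1$ calls to $\mathbf 1_y$ and no other access to $y$.

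Step~2 holds for every $y$, so we may take $y$ to be uniform. By Lemma~\ref{lem:point}, we may then replace $\mathbf 1_y$ with $\mathbf 0$. The survivor test now always answers ``no,'' and by Step~1 the program is equivalent to $T^c_{j+1}$.
\end{proof}

\begin{proof}[Proof of Item 1 of Theorem~\ref{thm:negative}]
The arguments above hold for arbitrary sequences of choices of $e^*$, $b$, $c$, and $j$, so their negligible bounds are uniform in these choices. For uniform $b$, Claim~\ref{clm:first} and $\kappa$ applications of Lemma~\ref{lem:window} on each side give
\[
\Obf(S^0)\approx\Obf(T^0_{\kappa+1})\approx\Obf(T^1_{\kappa+1})\approx\Obf(S^1).
\]
The middle two programs are equivalent. By Claim~\ref{clm:roots}, the advantage between $X_\theta$ and $X_{\theta'}$ is at most $2\kappa/q$ plus a negligible term. By (\ref{eq:params}), this is at most $n^{-1+\alpha}$ for large $n$.
\end{proof}

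\subsection{Proof of Corollary~\ref{cor:noproxy}}

Let $s$ be large enough to evaluate a sampled circuit, and let $\gamma>0$ be a lower bound on the spectral gaps of the graphs $G_n$. A $1-o(1)$ fraction of pairs have $d_s(X_u,X_v)=1$. For these pairs $\TV(\widetilde X_u,\widetilde X_v)\ge1/3$, so (\ref{eq:poincare}) gives Item~1.

Inequality (\ref{eq:poincare}) holds for every $\ell_1$ metric. Suppose $d_s(X_u,X_v)\le\|f(u)-f(v)\|_1\le D\cdot d_s(X_u,X_v)$ for all $u,v$. Then $1-o(1)\le Dn^{-1+\alpha}/\gamma$. Since $\log N=\Theta(n)$, this proves Item~2. \qed

\section{Conclusion}

For polynomially many distributions, computational distance can be modeled by statistical distance. We showed that, under standard cryptographic assumptions, this fails for exponentially many, with nearly the largest possible distortion. Even so, the Poincar\'e inequality transfers to the computational setting when it has a local sum-of-squares proof. Efficient distinguishers therefore treat $\SL_2(\Z/3^n)$ and $\SL_3(\Z/3^n)$ differently, although both give expanders.

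Several questions remain open. We do not know whether the square root in Theorem~\ref{thm:positive} is necessary, or whether Theorem~\ref{thm:negative} can be proved without obfuscation. Our construction relies on the graph being locally a tree. It would be interesting to know whether the inequality fails for other groups without property~(T), and what happens on the Boolean hypercube.

\end{document}
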